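\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\dimh}{\dim_{\mathrm{H}}}
\newcommand{\cdim}{\mathrm{cdim}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\hat{\mathcal{G}}}
\newcommand{\upto}{{\upharpoonright}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{definition}{\par\medskip\noindent{\bf Definition.}}{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\title{Supergales and dimension in metric spaces\\ with nice covers: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
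We give a short proof of Mayordomo's supergale characterization of Hausdorff dimension in metric spaces that have a nice cover and no isolated points. One formula turns covers into a supergale, and one counting argument turns a supergale into covers. The members of the nice cover are bounded, and a set that occurs in several layers is treated separately in each.

The same two steps give the Kolmogorov complexity characterization of constructive dimension for computable nice covers with decidable equality of names and enumerable layers. If constructive supergales must have computable initial capital, we also assume that each point lies in finitely many sets of the initial layer. Examples show that the convention on repeated sets, the decidability of equality and this last condition cannot be omitted.
\end{abstract}

\section{Introduction}

Lutz characterized Hausdorff dimension in Cantor space by betting strategies called gales and supergales, and obtained effective dimensions by restricting these strategies \cite{DCC,DISS}. The constructive dimension of a sequence turned out to be its lower asymptotic rate of Kolmogorov complexity \cite{May02}. Other short proofs for that space can be found in \cite{Stai05,Reim20}.

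Mayordomo \cite{May18} extended this theory to metric spaces with a nice cover, which is a layered family of sets that takes the place of the cylinders. The difficulty is that the sets may overlap and that the layer of a set says little about its size. To prove the supergale characterization \cite[Theorem 3.9]{May18}, she prunes each of a sequence of covers to an antichain, builds a supergale for each by a recursion with two cases, verifies three claims about these supergales and takes a weighted sum. For the converse she extracts an antichain for each capital threshold $2^k$. Her Kolmogorov complexity characterization \cite[Theorem 4.1]{May18} has a separate proof, in which such antichains are selected during an enumeration.

Nandakumar, Pulari and Akhil S \cite{NPS24} adapted these supergales to more general covering families, and related them to complexity through a third notion, effective null covers. Characterizations of Hausdorff dimension by description length, without gales, are given in \cite{LLM23} for separable spaces and in \cite{Miya26} for Euclidean space.

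We derive both characterizations from the same two short properties. For the first we merge all the covers into one family and write down a single supergale. An arbitrarily small increase of the exponent makes it succeed, so there is no pruning, recursion or weighted sum. For the second we stop the game when the {\sl diameter\/} first reaches a given scale, and not when the capital first reaches a threshold. The stopping places do not depend on the supergale, and in the computable setting they are decidable. A single count therefore bounds both Hausdorff measure and Kolmogorov complexity, and no antichain has to be selected.

The ingredients are known. The formula in Property \ref{up} is essentially the one used in the constructive part of \cite{May18}, which follows \cite{May02}. Merging covers is the Borel--Cantelli description of null sets \cite{Roge70}, familiar from Solovay tests \cite{DH10}. Cutting a tree at a given diameter is standard for self-similar sets \cite[Chapter 9]{Falc03}. The intervals in the proof of Property \ref{down} come from the textbook proof of Kraft's inequality \cite{CT06}, and in Cantor space the resulting count is Lutz's \cite{DCC,DISS}. Our contribution is to apply the cut by diameter to supergales, and to observe that these two properties are all that either theorem requires.

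Read literally, the two statements in the arXiv version of \cite{May18} fail for some unusual covers. We prove the first for every nice cover by bounded sets, with the convention that a supergale may take different values on occurrences of the same set in different layers. For the second we assume that equality of names is decidable and that the layers are enumerable. When a computable initial capital is required, we also assume that each point lies in finitely many sets of the initial layer. Examples \ref{exlayer}, \ref{exname} and \ref{exroot} show what goes wrong without the convention, without decidable equality and without the finiteness condition. They are not used in the proofs.

\section{Preliminaries}

Throughout, $X$ is a metric space with no isolated points. We write $|U|$ for the diameter of $U\subseteq X$ and $\#S$ for the cardinality of $S$. Infima and suprema are taken in $[0,\infty]$.

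\begin{definition}
For $A\subseteq X$, let $H^s_\varepsilon(A)$ be the infimum of $\sum_i|F_i|^s$ over countable covers $(F_i)$ of $A$ with all $|F_i|<\varepsilon$, and let $H^s(A)=\lim_{\varepsilon\to0}H^s_\varepsilon(A)$. The {\sl Hausdorff dimension\/} of $A$ is $\dimh(A)=\inf\{s\ge0\mid H^s(A)=0\}$.
\end{definition}

In particular, $H^s(A)=0$ for every $s>\dimh(A)$.

We write $\K(w)$ for the prefix-free Kolmogorov complexity of a string $w$, and use two elementary facts about it \cite{DH10}.
\begin{description}
\item[(K1)] $\K$ is upper semicomputable and $\sum_w2^{-\K(w)}\le1$.
\item[(K2)] If sets of strings $S_r$ are computably enumerable (c.e.) uniformly in $r\in\N$ and $\#S_r=O(2^{sr})$, then $\K(w)\le sr+O(\log r)$ for $w\in S_r$.
\end{description}
For (K2), describe $w$ by $r$ and its position in the enumeration of $S_r$.

In the examples, $\C=\{0,1\}^\N$ is Cantor space and $x\upto n$ is the prefix of $x$ of length $n$. A string $\sigma$ has length $\ell(\sigma)$, and its cylinder $[\sigma]$ has diameter $2^{-\ell(\sigma)}$.

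\section{Hausdorff dimension through supergales}

\subsection{Nice covers}

The definitions in this section are from \cite{May18}.

\begin{definition}
A {\sl nice cover\/} of $X$ is a sequence of families $\cB_0,\cB_1,\ldots$ of subsets of $X$, called {\sl layers}, with the following properties, where $\cB=\bigcup_n\cB_n$.
\begin{description}
\item[(A1)] Each member of $\cB_n$ contains only finitely many members of $\cB_{n+1}$.
\item[(A2)] If $k<n$, each member of $\cB_n$ is contained in exactly one member of $\cB_k$.
\item[(A3)] In each layer the diameters have a positive lower bound.
\item[(A4)] For some $c\in\N$, every $F\subseteq X$ with $0<|F|<1$ is covered by at most $c$ members of $\cB$, each of diameter less than $c|F|$.
\end{description}
\end{definition}

Members of $\cB$ are understood to be bounded, so that the masses defined below are real numbers.

A {\sl cell\/} is a set $U\in\cB_n$ together with its layer $n$. We use the same letter for the cell and the set. Its {\sl children\/} are the cells of layer $n+1$ contained in it. By (A2) the cells form a forest whose roots are the cells of layer $0$. We count a cell among its own ancestors and descendants.

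\subsection{The supergale characterization}

Fix a nice cover of $X$.

\begin{definition}
Let $s\ge0$. An {\sl $s$-supergale\/} is a function $d$ from cells to $[0,\infty)$ whose {\sl masses\/} $m(U)=d(U)|U|^s$ satisfy
\begin{equation}\label{sg}
M:=\sum_{U\text{ a root}}m(U)<\infty,\qquad
\sum_{V\text{ a child of }U}m(V)\le m(U)\quad\text{for every cell }U.
\end{equation}
We call $M$ the {\sl initial capital}.
\end{definition}

\begin{definition}
A {\sl representation\/} of $x\in X$ is any sequence of cells $U_n\in\cB_n$, $n\in\N$, that all contain $x$. A supergale $d$ {\sl succeeds\/} on $x$ if $\limsup_nd(U_n)=\infty$ for some representation of $x$. For $A\subseteq X$, $\cG(A)$ is the set of $s$ for which some $s$-supergale succeeds on every point of $A$.
\end{definition}

Our first property produces supergales. For a cell $U$ of layer $n$, the family of sets that occur as its descendants is
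\[\cT(U)=\{U\}\cup\Big\{W\in\bigcup_{k>n}\cB_k\;\Big|\;W\subseteq U\Big\}.\]

\begin{property}\label{up}
(From covers to a supergale) Let $0<s<t$, and let $\cE\subseteq\cB$ satisfy $\sum_{W\in\cE}|W|^s<\infty$. Then
\begin{equation}\label{formula}
d(U)=|U|^{-t}\sum_{W\in\cE\cap\cT(U)}|W|^s
\end{equation}
is a $t$-supergale. It succeeds on every point that lies in members of $\cE$ of arbitrarily small diameter.
\end{property}

\begin{proof}
By (A2), distinct cells of one layer have disjoint families $\cT(U)$. Also $\cT(V)\subseteq\cT(U)$ when $V$ is a child of $U$. Since the mass of $U$ is the sum in (\ref{formula}), both conditions in (\ref{sg}) follow.

Let $x\in W_j\in\cE$ with $|W_j|\to0$. By (A3) we may pass to a subsequence and regard the $W_j$ as cells of strictly increasing layers. Filling the other layers with their ancestors gives a representation of $x$, and $d(W_j)\ge|W_j|^{s-t}\to\infty$.
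\end{proof}

Our second property produces covers. Give each cell $U$ a {\sl rank}, which may be any integer $r$ with
\begin{equation}\label{rank}
2^{-r-2}<|U|<2^{-r}.
\end{equation}
(The ranges overlap so that the choice can later be made computably.) Call a cell {\sl leading\/} if none of its proper ancestors has the same rank.

\begin{property}\label{down}
(From a supergale to covers) Let $d$ be an $s$-supergale with initial capital $M$, and let
\[\cF_r=\{U\mid U\text{ is a leading cell of rank }r\text{ and }d(U)>1\}.\]
Then $\#\cF_r\le M2^{(r+2)s}$, and every point on which $d$ succeeds lies in a cell of $\cF_r$ for infinitely many $r\in\N$.
\end{property}

\begin{proof}
Give each cell $U$ a half-open interval of length $m(U)$, empty if $m(U)=0$. By (\ref{sg}) we can place the intervals of the roots side by side in $[0,M)$, and those of the children of each cell side by side inside the interval of that cell. No cell of $\cF_r$ is an ancestor of another, so their intervals are disjoint. Each is longer than $2^{-(r+2)s}$, which gives the count.

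If $d$ succeeds on $x$, there are cells $W\ni x$ with $d(W)$ arbitrarily large. Their ranks are arbitrarily large too, because $d(W)|W|^s\le M$. Take one with $d(W)>4^s$, let $r$ be its rank, and let $U$ be its ancestor of rank $r$ nearest to the root. Then $U$ is leading and contains $x$. From $m(U)\ge m(W)$ and $|U|<4|W|$ we get $d(U)\ge4^{-s}d(W)>1$, so $U\in\cF_r$.
\end{proof}

\begin{theorem}\label{main}
(Supergale characterization) Let $X$ be a metric space without isolated points that has a nice cover, and let supergales be defined on its cells. For every $A\subseteq X$,
\[\dimh(A)=\inf\cG(A).\]
\end{theorem}

\begin{proof}
Let $\dimh(A)<s<t$. For each $k\in\N$ take a countable cover $(F_{k,i})_i$ of $A$ with $\sum_i|F_{k,i}|^s<2^{-k}$. Since no point is isolated, we may enlarge singletons slightly and assume $0<|F_{k,i}|<1$. Apply (A4) to every $F_{k,i}$, and let $\cE$ consist of all the sets obtained. Then
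\[\sum_{W\in\cE}|W|^s\le c^{1+s}\sum_k2^{-k}<\infty,\]
and for every $k$ each point of $A$ lies in a member of $\cE$ of diameter less than $c\,2^{-k/s}$. By Property \ref{up}, $t\in\cG(A)$.

Conversely, let $s\in\cG(A)$ and $t>s$. By Property \ref{down}, $\bigcup_{r\ge k}\cF_r$ covers $A$ for every $k$. Hence
\[H^t_{2^{-k}}(A)\le\sum_{r\ge k}M2^{(r+2)s}\,2^{-rt}\longrightarrow0\qquad(k\to\infty),\]
and $\dimh(A)\le t$.
\end{proof}

In \cite{May18} a supergale is declared to be a function of the set alone, although the formulas used there to construct supergales refer to the layer. The distinction disappears if no set occurs in two layers, as in all the examples of that paper. More generally, suppose that
\begin{equation}\label{rep}
\text{no set }U\in\cB_n\cap\cB_{n+1}\text{ has a proper subset in }\cB_{n+1}.
\end{equation}
By (A2), two cells with the same set are then joined by a path along which no branching occurs. Thus $\cT(U)$ and (\ref{formula}) depend only on the set, and our proof gives Theorem \ref{main} under either definition. For arbitrary nice covers the dependence on the layer has to be allowed.

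\begin{example}\label{exlayer}\rm
Split $\N$ into infinitely many infinite sets $N_j$. Let $E_j^0\subseteq\C$ consist of the sequences with finitely many ones at positions in $N_j$, and let $E_j^1$ be its complement. For $j\ne j'$, every intersection $E_j^i\cap E_{j'}^{i'}$ is dense. So $E_j^i\cap[\sigma]$ has diameter $2^{-\ell(\sigma)}$, and it is contained in $E_{j'}^{i'}$ only if $(j',i')=(j,i)$. Put $\cB_0=\{\C\}$ and
\[\cB_n=\{\C\}\cup\{E_n^i\cap[\sigma]\mid\ell(\sigma)=n,\ i\in\{0,1\}\}\qquad(n\ge1).\]
Conditions (A1) and (A3) are clear. Condition (A2) holds because $\C$ is the only set of an earlier layer that contains a given cell. Condition (A4) holds with $c=2$, because a set of positive diameter lies in a cylinder of the same diameter.

If $d(\C)$ is the same in all layers, then (\ref{sg}) forces $d=0$ on every other set. Such a supergale succeeds nowhere, whatever $s$ is, although $\dimh(\C)=1$.
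\end{example}

\section{Constructive dimension}

We now apply the same two properties effectively. Only the enumerability of the families involved remains to be checked.

\begin{definition}
Let $\Sigma$ be a finite alphabet and $\delta:\Sigma^*\to\cB$ a surjection. We call $w$ a {\sl name\/} of $\delta(w)$. Following \cite{May18}, the nice cover is {\sl computable\/} if
\begin{description}
\item[(B5)] the real number $|\delta(w)|$ is computable uniformly in $w$, and
\item[(B6)] from $w$ and $n$ with $\delta(w)\in\cB_n$ one can compute a finite list of names of the children of that cell.
\end{description}
\end{definition}

We add the following assumption.
\begin{description}
\item[(B7)] The relation $\delta(v)=\delta(w)$ is decidable, and the relation $\delta(w)\in\cB_n$ is c.e.
\end{description}
The second half is automatic if the algorithm in (B6) halts only on its intended inputs. The first half is not stated in \cite{May18}, but the proof there tests named sets for comparability. In \cite{NPS24} names are taken to be unique.

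A cell is given to an algorithm as a pair $(w,n)$. Under (B7) a layer of $\delta(w)$ can be found from $w$, so for a function of the set alone the argument $n$ can be omitted.

\begin{definition}
A supergale is {\sl constructive\/} if it is lower semicomputable and its initial capital is a computable real. For $Z\subseteq X$, $\cdim(Z)$ is the infimum of the $s$ for which some constructive $s$-supergale succeeds on every point of $Z$. We write $\cdim^-(Z)$ for the same infimum over all lower semicomputable supergales.
\end{definition}

The first notion is that of \cite{May18}, and the second uses the supergales of \cite{NPS24}. Clearly $\cdim^-(Z)\le\cdim(Z)$.

\begin{definition}
The {\sl Kolmogorov complexity of $x\in X$ at precision $r\in\N$\/} is
\[\K_r(x)=\inf\{\K(w)\mid x\in\delta(w),\ |\delta(w)|\le2^{-r}\}.\]
\end{definition}

\begin{theorem}\label{kolm}
Let $X$ have a computable nice cover satisfying (B7), and let $Z\subseteq X$. Then
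\[\cdim^-(Z)=\sup_{x\in Z}\liminf_r\frac{\K_r(x)}{r}.\]
If each point of $Z$ lies in only finitely many members of $\cB_0$, this number is also $\cdim(Z)$.
\end{theorem}

\begin{proof}
Let $s<t$ be rationals above the supremum, and put
\[\cE=\{\delta(w)\mid|\delta(w)|^s<2^{-\K(w)}\}.\]
By (K1), $\sum_{W\in\cE}|W|^s\le1$. Each $x\in Z$ has $\K_r(x)<sr$ for infinitely many $r$, and for each such $r$ it lies in a member of $\cE$ of diameter at most $2^{-r}$. So the $t$-supergale (\ref{formula}) succeeds on all of $Z$. We can enumerate $\cE$ by (K1) and (B5), and $\cT(U)$ by iterating (B6). By (B7) we can list their intersection without repetitions. Thus (\ref{formula}) is lower semicomputable, and $\cdim^-(Z)\le t$.

Conversely, let a lower semicomputable $s$-supergale succeed on all of $Z$. Choose the rank of a cell by taking its least name and searching for an $r$ that satisfies (\ref{rank}). The parent of a cell is found by searching the previous layer, using (B6) and (B7). Hence we can decide whether a cell is leading, and the families $\cF_r$ of Property \ref{down} are uniformly c.e. By (K2), the least name of each cell in $\cF_r$ has complexity at most $sr+O(\log r)$. Every $x\in Z$ lies in such a cell for infinitely many $r$, so $\liminf_r\K_r(x)/r\le s$.

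For the last assertion we adjust the supergale of the first paragraph, whose masses are at most $1$. Enumerate the roots without repetitions as $R_0,R_1,\ldots$\,. Multiply $d$ by $2^{-i}$ on the tree of $R_i$, and then raise the mass of $R_i$ to exactly $2^{-i}$. The result is a lower semicomputable $t$-supergale whose initial capital $\sum_i2^{-i}$ is rational. If $x$ lies in finitely many roots, the values on cells containing $x$ have dropped by at most a constant factor, so success on $x$ is preserved.
\end{proof}

Under (\ref{rep}) the theorem also holds for supergales that are functions of the set alone: in the last paragraph, raise the mass of every occurrence of $R_i$.

Applying the theorem to singletons gives the pointwise formula and the stability property of \cite{May18}.

\begin{corollary}
Let $X$ have a computable nice cover satisfying (B7), in which every point lies in finitely many members of $\cB_0$. For all $x\in X$ and $Z\subseteq X$,
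\[\cdim(\{x\})=\liminf_r\frac{\K_r(x)}{r},\qquad\cdim(Z)=\sup_{z\in Z}\cdim(\{z\}).\]
\end{corollary}

The computable covers by cylinders, by dyadic cubes and by dyadic boxes of polynomials in \cite{May18}, with their natural names, satisfy both added conditions. The next two examples show that (B5) and (B6) alone do not suffice.

\begin{example}\label{exname}\rm
(Undecidable equality) Cover $\C$ by its cylinders and fix a Martin-L\"of random $x$, so that $\K(x\upto n)\ge n-O(1)$ \cite{DH10}. Let the pair $(n,\tau)$ name the cylinder $[(x\upto n)\tau]$. Diameters, layers and children are computable from names, and $\K_r(x)=O(\log r)$.

A supergale that is lower semicomputable for these names is also lower semicomputable for the usual ones, which are the pairs $(0,\tau)$. Theorem \ref{kolm} for the usual names therefore gives $\cdim(\{x\})\ge\cdim^-(\{x\})\ge1$.
\end{example}

\begin{example}\label{exroot}\rm
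(Points in infinitely many roots) Index the sets $E_j^i$ of Example \ref{exlayer} by binary strings, and put
\[\cB_n=\{E_\sigma^i\cap[\sigma\upto n]\mid\ell(\sigma)\ge n,\ i\in\{0,1\}\},\]
with names $(\sigma,i,n)$. By the observations in that example, this is a computable nice cover satisfying (B7), and each of its trees is a finite path. Let $Z$ be the set of computable sequences. Then $\K_r(x)=O(\log r)$ for each $x\in Z$. We show that nevertheless $\cdim(Z)\ge1$.

Let $d$ be a constructive $s$-supergale with $s\le1$ and initial capital $M$. Define a measure $\mu$ on $\C$ by placing the mass $d(E_\sigma^i)$ of each root at the point $\sigma000\cdots$. Both $\mu([\tau])$ and $M-\mu([\tau])$ are lower semicomputable uniformly in $\tau$, and $M$ is computable, so $\mu$ is computable. Choosing one bit at a time, we compute a sequence $x$ with $\mu([x\upto n])<(M+1)2^{-n}$ for all $n$. If a cell $U$ of layer $n$ contains $x$, the mass of its root was placed in $[x\upto n]$. Hence $d(U)\le2^{ns}\mu([x\upto n])<M+1$, and $d$ does not succeed on $x\in Z$.
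\end{example}

\section{Further directions}

The sum in (\ref{formula}) is in general only lower semicomputable, and we make no claim about time or space bounds. Property \ref{down} may be better suited to that setting, since the leading cells depend only on the cover and its ranks. It would also be of interest to determine exactly which computable nice covers satisfy $\cdim=\cdim^-$.

\end{document}
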